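# Persistent Monitoring of a Large Random Grid in Heavy Traffic: The Fourier Transform of the Sensor Determines the Optimal Cost up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study persistent monitoring of a $d$-dimensional grid on which uncertainty grows at independent, bounded, randomly switching rates. The agents are identical and are deployed at a fixed, sufficiently low density. Their sensing function $p$ has finite range and is interpolated from its grid values. Let $\varepsilon$ be the spare sensing capacity per point. For small $\varepsilon$ and a mission space of side at least $1/\varepsilon$, we prove that the best open-loop trajectories have long-run mean uncertainty of order $1/\varepsilon$. The optimum over all feedback policies that observe past rates is, up to logarithmic factors,
$$\int \frac{dq}{\varepsilon+|\hat p(q)|}.$$
The lower bound holds even if the future is known, and the upper bound is attained by adjusting waiting times on fixed routes. In one dimension, if the highest order of a zero of $\hat p$ is $m\ge2$, the optimal cost is of exact order $\varepsilon^{-(1-1/m)}$. The standard linear sensor with integer range at least two therefore has optimal cost $\Theta(\varepsilon^{-1/2})$, while a flat sensor achieves $O(\log^2(1/\varepsilon))$.

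## 1 Introduction

A team of mobile sensors that is too small to watch an entire environment must keep moving, because its knowledge of every unwatched location deteriorates. Cassandras, Lin and Ding [1] model this by attaching a queue of uncertainty to each sampling point. The queue fills at a given rate and is drained by nearby agents at a rate that depends on their distance. On an interval, they describe trajectories by switching points and waiting times, which they optimize locally through Infinitesimal Perturbation Analysis. They also apply the method to random growth rates, obtain results close to the deterministic ones, and caution that their optimality analysis does not cover this case.

In this paper, we ask what the best possible performance is when the growth rates are random, and whether a trajectory fixed in advance can approach it. These questions matter most when the team is only slightly larger than stability requires. This is the heavy-traffic regime of the underlying polling system.

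The framework of [1] has been extended to the plane [2], to finite target sets [3], to Kalman filtering costs [4] and to moving targets [5]. Stabilizing speed profiles on given paths are constructed in [6], and receding horizon feedback on networks is studied in [7]. To our knowledge, this literature does not determine the order of the optimal cost under random growth rates. Heavy-traffic laws are known in dynamic vehicle routing [8], including a recent version with a service radius [9]. There, time spent traveling is lost to service. Here, agents sense while moving, but must spread their effort over a fixed footprint. In other queueing models, pooling [10] or mobility [11] is known to replace the usual $1/\varepsilon$ growth by a logarithm.

Our contribution is to determine the optimal cost on a large homogeneous grid, up to logarithms, in every dimension and for every sensing function of the class defined in Section 2. Moving the agents changes the service only through a convolution with $p$. A random imbalance of spatial frequency $q$ can thus be corrected at a rate proportional to $|\hat p(q)|$, and the rest must be absorbed by the spare capacity. Feedback always improves on open-loop trajectories by a power of $\varepsilon$, but the power depends on the zeros of $\hat p$. For the one-dimensional sensor of [1], we obtain the exact order $\varepsilon^{-1/2}$. With constant growth rates, the same system has bounded cost.

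Several of our tools come from elsewhere. The principle that heavy traffic is governed by directions that cannot be controlled reversibly is due to Harrison and Van Mieghem [12]. Frequency-by-frequency design is standard for spatially invariant linear systems [13]. Noise-dependent test functions and scale-by-scale policies appear in random matching [14], [15]. We also use Alpert's multiwavelets [16] and Kingman's quadratic drift argument [17].

Section 2 states the problem. Section 3 contains the main theorems and their proofs. Section 4 evaluates the cost for specific sensors, and Section 5 concludes.

## 2 Persistent Monitoring Problem Formulation

Fix integers $d\ge1$, $r\ge1$ and $\ell\ge2r+2$. The mission space is $\Omega=[0,L]^d$, where $L$ is a multiple of $\ell$. It contains $N=(L/\ell)^d$ agents, with freely chosen initial positions and dynamics
$$\dot s_n(t)=u_n(t),\qquad |u_n(t)|\le1,\qquad s_n(t)\in\Omega .$$
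The set of sampling points is $S=\mathbb Z^d\cap[r,L-r]^d$, and $M=|S|$.

An agent at $s$ detects an event at $i$ with probability $p(i-s)$.

**Assumption 1.** The function $p:\mathbb R^d\to[0,1]$ is even, $p(0)=1$, and $p(x)=0$ for $\|x\|_\infty\ge r$. It is the multilinear interpolant of its grid values:
$$p(x)=\sum_{j\in\mathbb Z^d}p(j)\chi(x-j),\qquad \chi(x)=\prod_{\nu=1}^d(1-|x_\nu|)_+ .$$

For $d=1$ this includes the linear model $p(x)=(1-|x|/r)_+$ of [1]. Set $\hat p(q)=\sum_j p(j)\cos(j\cdot q)$. For $i\in\mathbb Z^d$, Assumption 1 gives
$$p(i-s)=\sum_jp(i-j)\chi(j-s),\qquad \sum_{i\in\mathbb Z^d}p(i-s)=\hat p(0). \tag{1}$$

As in [1], the joint detection probability is $P_i=1-\prod_n[1-p(i-s_n)]$. The uncertainty at $i\in S$ starts at zero and obeys
$$\dot R_i=\begin{cases}0&\text{if }R_i=0,\ A_i\le BP_i,\\ A_i-BP_i&\text{otherwise.}\end{cases}\tag{2}$$
Equivalently, $R_i(t)=\max_{t'\le t}\int_{t'}^t(A_i-BP_i)$. We use the type of random environment simulated in [1].

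**Assumption 2.** The processes $A_i(t)$ are independent and stationary. Each is redrawn, at the jumps of a Poisson process of rate $\kappa$, from a common distribution with compact support in $(0,\infty)$, mean $\bar A$ and positive variance.

By (1), the total capacity of the team is $BN\hat p(0)$. We define the *spare capacity* $\varepsilon$ by
$$B\hat p(0)\,\ell^{-d}=\bar A+\varepsilon , \tag{3}$$
and let $\varepsilon\downarrow0$ by varying $B$. The problem is to minimize
$$J=\limsup_{T\to\infty}\frac1{MT}\,\mathbb E\int_0^T\sum_{i\in S}R_i(t)\,dt .$$

We consider three classes of policies. *Open-loop* trajectories are independent of the growth rates; an example is any fixed choice of switching points and waiting times. *Feedback* trajectories may depend on the past rates. *Clairvoyant* trajectories may also depend on the future rates. The corresponding infima of $J$ satisfy $J_{\rm ol}\ge J_{\rm fb}\ge J_{\rm cl}$.

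Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants depending only on $d,r,\ell,p$ and the law of $A_i$. The values of $c$ and $C$ may change between lines, and $\asymp$ means equality up to such constants. We write $\Lambda=\log(1/\varepsilon)$.

Integrals in $q$ are averages over $[-\pi,\pi]^d$. A bounded, real, even function $g(q)$ is identified with the convolution operator on $\ell^2(\mathbb Z^d)$ having that symbol. Its kernel has squared norm $\int g^2$ and value $\int g$ at the origin. Finally, $(\cdot,\cdot)$ is the inner product on $\ell^2(\mathbb Z^d)$.

## 3 Optimal Control Solution

Define
$$I(\varepsilon)=\int\frac{dq}{\varepsilon+|\hat p(q)|}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for $0<\varepsilon\le\varepsilon_0$ and $L\ge1/\varepsilon$,*
$$J_{\rm ol}\asymp\frac1\varepsilon,\qquad\qquad \frac{c\,I(\varepsilon)}{\Lambda}\le J_{\rm cl}\le J_{\rm fb}\le C\,\bigl(I(\varepsilon)+\Lambda\bigr)\Lambda .$$

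**Theorem 2.** *Suppose in addition that $d=1$ and that the highest order of a real zero of $\hat p$ is $m\ge2$. Then*
$$J_{\rm cl}\asymp J_{\rm fb}\asymp\varepsilon^{-(1-1/m)} .$$

We assume the hypotheses of Theorem 1 from now on. In particular, $M\ge(1-C\varepsilon)L^d$. Section 3.1 shows which service patterns can be produced through waiting times. Section 3.2 proves all the lower bounds, and Sections 3.3 and 3.4 construct the feedback policies.

### 3.1 Control through waiting times

Let $f(j,\nu)$ be a real function on the grid edges from $j$ to $j+\mathbf e_\nu$. Define
$$\mathcal Df(j)=\sum_{\nu=1}^d\bigl[f(j-\mathbf e_\nu,\nu)-f(j,\nu)\bigr],\qquad \mathcal Kf=B\,p*\mathcal Df .$$

**Proposition 1.** *There is a constant $\tau\ge1$ with the following property. For every $f$ with $\|f\|_\infty\le1$, the agents can leave fixed home positions and return to them in time $\tau$, in such a way that*
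$$B\int_0^\tau P_i\,dt=(\bar A+\varepsilon)\tau+\mathcal Kf(i),\qquad i\in S. \tag{4}$$
*Each agent either rests or moves at full speed, and its route does not depend on $f$.*

**Proof.** Choose a closed walk from the origin on the grid $\{0,\dots,\ell\}^d$ that traverses each edge once in each direction. Let $n(v)$ be its number of visits to vertices congruent to $v$ modulo $\ell$. Traverse each edge in unit time, and wait for time $\tau\ell^{-d}/n(v)-1$ at each visit to $v$. Choose $\tau$ so that all waiting times are at least 2. The walk then lasts exactly $\tau$. We start it in the middle of a wait at the origin.

Place one agent at each home in $\{0,\ell,\dots,L-\ell\}^d$, and let it follow the translated walk. Traversing an edge contributes $1/2$ to $\int\chi(j-s_n)\,dt$ at each endpoint $j$. Hence $\sum_n\int_0^\tau\chi(j-s_n)\,dt=\tau\ell^{-d}$ at every grid point $j$ in the interior of $\Omega$.

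For $j\in\{0,\dots,L-1\}^d$, the agent with home $\ell\lfloor j/\ell\rfloor$ moves once from $j$ to $j+\mathbf e_\nu$. Advance this move in time by $f(j,\nu)$. This transfers waiting time $f(j,\nu)$ from $j$ to $j+\mathbf e_\nu$. After all these changes, the occupation of an interior point is $\tau\ell^{-d}+\mathcal Df(j)$.

At any time, the modified and original positions of an agent lie on a common edge. Different agents therefore stay at least $\ell-2\ge2r$ apart in the maximum norm. Thus $P_i=\sum_np(i-s_n)$, and (4) follows from (1) and (3). $\blacksquare$

We divide time into *frames* $[k\tau,(k+1)\tau]$. Let $\mathcal F_k$ be the history of the rates up to time $k\tau$, with $\mathcal F_k=\mathcal F_0$ for $k<0$. For $k\ge0$ and $i\in S$, put
$$\xi_k(i)=\int_{k\tau}^{(k+1)\tau}(A_i-\bar A)\,dt+\frac{A_i((k+1)\tau)-A_i(k\tau)}{\kappa},$$
and put $\xi_k(i)=0$ otherwise. For $t\ge k\tau$ we have $\mathbb E[A_i(t)-\bar A\mid\mathcal F_k]=e^{-\kappa(t-k\tau)}(A_i(k\tau)-\bar A)$. Hence, given $\mathcal F_k$, the $\xi_k(i)$ are independent, bounded and centered. For $k\ge0$ and $i\in S$ they are orthogonal, with common variance $\sigma^2=2\tau\operatorname{Var}(A_i)/\kappa$.

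Consider a linear form $Y=\sum_{k\ge k_0}(a_k,\xi_k)$ with deterministic coefficients, and write $\|a\|^2=\sum_k\|a_k\|_2^2$. Hoeffding's lemma, applied frame by frame, gives
$$\mathbb E[e^{\lambda Y}\mid\mathcal F_{k_0}]\le e^{C\lambda^2\|a\|^2},\qquad \mathbb P(|Y|>t\mid\mathcal F_{k_0})\le2e^{-ct^2/\|a\|^2}. \tag{5}$$
If $a$ is supported on $k\ge0$, $i\in S$, then $\mathbb EY^2=\sigma^2\|a\|^2$ and $\mathbb EY^4\le C\|a\|^4$. Hölder's inequality then gives $\mathbb E|Y|\ge c\|a\|$. Since $Y$ is centered, every $V$ independent of $Y$ satisfies $\mathbb E|V|\le\mathbb E|Y+V|$, so
$$\mathbb E|Y+V|\ge\tfrac12\mathbb E|Y|\ge c\|a\| . \tag{6}$$

Now apply Proposition 1 in each frame, with an $\mathcal F_k$-measurable control $f_k$ satisfying $\|f_k\|_\infty\le1$. This is a feedback policy. Rounding times to frame boundaries in the formula after (2) shows that, for $t$ in frame $k$,
$$R_i(t)\le C+\max_{0\le j\le k}\sum_{l=j}^{k-1}G_l(i),\qquad G_l=\xi_l-\mathcal Kf_l-\varepsilon\tau . \tag{7}$$

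For $f_k=0$, the maximum $Q_k$ in (7) satisfies $Q_{k+1}=(Q_k+\xi_k(i)-\varepsilon\tau)_+$. Hence $\mathbb EQ_{k+1}^2\le\mathbb EQ_k^2-2\varepsilon\tau\,\mathbb EQ_k+C$. Summing over $k$ proves $J_{\rm ol}\le C/\varepsilon$.

**Remark 1.** If the rates were constant and equal to $\bar A$, then (7) with $f_k=0$ would give $J\le C$. All growth of the cost in Theorems 1 and 2 is caused by randomness.

### 3.2 Lower bounds for arbitrary policies

Every policy has $J\ge c$. Indeed, during an interval of length $1/2$, an agent senses at most $(2r+1)^d$ grid points. Since $\ell\ge2r+2$, at least $cM$ sampling points are not sensed at all in that interval.

It therefore suffices to bound $J+1$ from below. As $I(\varepsilon)\le1/\varepsilon$, we may also assume $J\le1/\varepsilon$. For a random field $F_k(i)$, write
$$\langle F\rangle=\limsup_{K\to\infty}\frac1{MK}\sum_{k=0}^{K-1}\sum_{i\in\mathbb Z^d}\mathbb E|F_k(i)| .$$

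A stable policy can waste only $O(\varepsilon)$ capacity per point. The next result uses this to treat both nonlinearities of the model, namely empty queues and overlapping sensors, as small errors.

**Proposition 2.** *For every clairvoyant policy with $J\le1/\varepsilon$, there are fields $X_k,\mu_k,y_k$ supported in $\Omega\cap\mathbb Z^d$ such that*
$$X_{k+1}-X_k=\xi_k+\bar A\tau\mathbf 1_S-B\,p*\mu_k+y_k, \tag{8}$$
$$0\le X_k\le\varepsilon^{-2},\quad 0\le\mu_k\le C,\quad |y_k|\le C,\quad \langle X\rangle\le J+C,\quad \langle y\rangle\le C\varepsilon .$$
*The fields $\mu_k$ depend only on the trajectories.*

**Proof.** Let $\iota_i=\dot R_i-A_i+BP_i\in[0,B]$ be the unused service at $i$. The total rate of wasted capacity is
$$\mathcal W=\sum_{i\in S}\iota_i+B\sum_{i\in S}\Bigl[\sum_np(i-s_n)-P_i\Bigr]+B\sum_{i\in\mathbb Z^d\setminus S}\sum_np(i-s_n).$$
All terms are nonnegative. By (1) and (3), $\mathcal W=\sum_{i\in S}(\dot R_i-A_i)+(\bar A+\varepsilon)L^d$. Since $\dot R_i\le C$, we have $R_i(T)^2\le C\int_0^TR_i\,dt$, so $\mathbb ER_i(T)=o(T)$. The long-run mean of $\mathcal W$ is therefore at most $C\varepsilon M$.

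At each time, assign every agent to a nearest grid point, using a fixed rule for ties. Its detection probability there is at least $2^{-d}$. At each occupied point of $S$, keep the agent of lowest index. Discard all other agents.

An agent assigned to a point outside $S$ contributes at least $B2^{-d}$ to the last sum in $\mathcal W$. Adding an agent with detection probability $p'$ at a point already detected with probability $P'$ increases the bracket in the second sum by $p'P'$. So each agent discarded at a point of $S$ contributes at least $B4^{-d}$. Consequently, at most $C\mathcal W$ agents are discarded.

Let $\mu_k(j)$ be the integral over frame $k$ of $\sum\chi(j-s_n)$, the sum being over the kept agents. Then $\mu_k\le C$. Put $X_k(i)=R_i(k\tau)+A_i(k\tau)/\kappa$ on $S$ and $X_k=0$ elsewhere, and define $y_k$ by (8). Outside $S$ we have $y_k=Bp*\mu_k$, and on $S$
$$y_k(i)=\int_{k\tau}^{(k+1)\tau}\Bigl[\iota_i+B\sum_{n\text{ kept}}p(i-s_n)-BP_i\Bigr]dt .$$
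Thus $|y_k|\le C$ and $\sum_i|y_k(i)|\le C\int_{k\tau}^{(k+1)\tau}\mathcal W\,dt$. This gives $\langle y\rangle\le C\varepsilon$. Also, $\langle X\rangle\le J+C$.

Finally, replace $X_k$ by $\min(X_k,\varepsilon^{-2})$ and absorb the change into $y_k$. The increments of $X_k$ are bounded, so this changes $y_k(i)$ by at most $C$. It does so only when $X_k(i)$ or $X_{k+1}(i)$ exceeds $\varepsilon^{-2}$. By Markov's inequality, $\langle y\rangle$ increases by at most $C\varepsilon^2(J+C)\le C\varepsilon$. $\blacksquare$

We now test (8) against a field that is correlated with the noise, varies slowly in time, and has a small convolution with $p$.

**Proposition 3.** $J_{\rm cl}\ge cI(\varepsilon)/\Lambda$.

**Proof.** Write $I=I(\varepsilon)$ and $\omega=\varepsilon+|\hat p|$. Let $b=c_1I/\Lambda$, where $c_1$ is a small constant chosen below. If $b<2\max\omega$, the claim follows from $J\ge c$. Otherwise $g=\omega/b\le1/2$, and we define
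$$W_k=\sum_{j\in\mathbb Z}(1-g)^{|j|}\,\omega^{-1}\xi_{k+j}.$$
Orthogonality gives $\mathbb E(W_k,\xi_k)=\sigma^2MI$.

Each entry of the following fields is a linear form in the noise. Since $\sum_j(1-g)^{2|j|}\le2/g$, the squared norms of their coefficients satisfy
$$\begin{aligned}
W_k-W_{k-1}:&\quad \|a\|^2\le2\textstyle\int g\,\omega^{-2}=2I/b,\\
p*W_k:&\quad \|a\|^2\le2\textstyle\int\hat p^2g^{-1}\omega^{-2}\le2bI,\\
W_k:&\quad \|a\|^2\le2\textstyle\int g^{-1}\omega^{-2}\le2bI/\varepsilon^2 .
\end{aligned}\tag{9}$$
Let $Y$ be any such linear form, and let $V$ be any random variable with $|V|\le C\varepsilon^{-2}$. Splitting at $|Y|=C\|a\|\sqrt\Lambda$ and using (5), we obtain
$$\mathbb E|VY|\le C\|a\|\sqrt\Lambda\,(\mathbb E|V|+\varepsilon). \tag{10}$$
No independence is needed here, so the policy may use the future.

Take the inner product of (8) with $W_k$, and sum over $0\le k<K$. The term containing $\mathbf 1_S$ has mean zero. Summation by parts gives
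$$K\sigma^2MI=\sum_{k<K}\mathbb E\bigl[-(W_k-W_{k-1},X_k)+B(p*W_k,\mu_k)-(W_k,y_k)\bigr]+O(1),$$
where the last term is bounded as $K\to\infty$. Apply (9) and (10) at each of the at most $CM$ points of $\Omega\cap\mathbb Z^d$. Dividing by $KM$ and using Proposition 2 yields
$$\sigma^2I\le C\sqrt\Lambda\,\Bigl[(J+1)\sqrt{I/b}+\sqrt{bI}\Bigr]=Cc_1^{-1/2}(J+1)\Lambda+Cc_1^{1/2}I .$$
Here $C$ does not depend on $c_1$. Choosing $Cc_1^{1/2}\le\sigma^2/2$ proves the claim. $\blacksquare$

Deterministic test functions give the two bounds that have no logarithmic loss.

**Proposition 4.** *We have $J_{\rm ol}\ge c/\varepsilon$. Under the hypotheses of Theorem 2, $J_{\rm cl}\ge c\,\varepsilon^{-(1-1/m)}$.*

**Proof.** For an open-loop policy, the $\mu_k$ are independent of the noise. Sum (8) at one sampling point over $h$ consecutive frames, and apply (6) with $V=\sum_l(\bar A\tau-Bp*\mu_l(i))$. Averaging over the point and the first frame gives
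$$c\sqrt h\le2\langle X\rangle+h\langle y\rangle\le C(J+1+h\varepsilon).$$
Taking $h=\lfloor c_2\varepsilon^{-2}\rfloor$, with $c_2$ small, proves the first claim.

For the second, let $q_0\in(0,\pi]$ be a zero of order $m$, and let $n=\lceil\varepsilon^{-1/m}\rceil$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$. For a block $\{i_0+1,\dots,i_0+n\}\subset S$, put
$$w(i)=\phi\bigl((i-i_0)/n\bigr)\cos(q_0i).$$
Then $\|w\|_2^2\ge cn$. For $0\le\nu<m$ we have
$$\sum_lp(l)\,l^\nu\cos(q_0l)=\sum_lp(l)\,l^\nu\sin(q_0l)=0 .$$
Taylor's formula for $\phi$ therefore gives $|p*w|\le Cn^{-m}$. Since $p*w$ is supported on at most $n+2r$ points, $|(p*w,\mu_k)|\le Cn^{1-m}$.

Pair (8) with $w$, sum over $h$ consecutive frames, and apply (6) with $V$ constant. Then average over the first frame and over $\lfloor M/n\rfloor$ disjoint blocks. We obtain
$$c\sqrt{nh}\le Cn\,(J+1+h\varepsilon+hn^{-m})\le Cn\,(J+1+h\varepsilon).$$
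Taking $h=\lfloor c_2/(n\varepsilon^2)\rfloor$, with $c_2$ small, gives $J+1\ge c/(n\varepsilon)$. $\blacksquare$

### 3.3 A feedback controller in any dimension

The operator $\mathcal K\mathcal K^*$ has symbol $\gamma^2$, where
$$\gamma(q)=2B|\hat p(q)|\Bigl(\sum_\nu\sin^2(q_\nu/2)\Bigr)^{1/2}.$$
Thus $U=\mathcal K^*\gamma^{-1}$ defines a real, translation-invariant contraction on $\ell^2$, and $\mathcal KU=\gamma$.

Put $\tilde I=\int(\varepsilon+\gamma)^{-1}$. We have $\gamma\ge c|q|$ near the origin and $\gamma\ge c|\hat p|$ elsewhere. Hence
$$c\le\tilde I\le C\,(I(\varepsilon)+\Lambda). \tag{11}$$

For a large constant $C_1$, set
$$b=C_1\tilde I\Lambda,\qquad g=(\varepsilon+\gamma)/b,\qquad H=\lceil\varepsilon^{-4}\rceil .$$
For small $\varepsilon$ we have $1\le b\le\varepsilon^{-2}$ and $\varepsilon^3\le g\le1/2$. Let $[x]_\theta$ denote entrywise truncation of $x$ to $[-\theta,\theta]$. The controller is
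$$Z_k=\sum_{j=1}^H(1-g)^{j-1}\xi_{k-j},\qquad f_k=[UZ_k/b]_1 . \tag{12}$$
The field $Z_k$ records the noise that has not yet been compensated.

**Proposition 5.** *The policy (12) has $J\le b+C$.*

**Proof.** By definition, $Z_{k+1}=\xi_k+(1-g)Z_k-(1-g)^H\xi_{k-H}$. Also, $gZ_k=\varepsilon Z_k/b+\mathcal KUZ_k/b$. Put $\bar Z_k=[Z_k]_{b/2}$. Since $\tau\ge1$, the increments in (7) satisfy
$$G_k\le\bar Z_{k+1}-\bar Z_k-\varepsilon/2+\delta_k, \tag{13}$$
where
$$\delta_k=|Z_{k+1}-\bar Z_{k+1}|+2|Z_k-\bar Z_k|+|\mathcal K(UZ_k/b-f_k)|+|(1-g)^H\xi_{k-H}| .$$

Fix $i\in S$ and omit it from the notation. Each entry of $Z_k$, $Z_{k+1}$ and $UZ_k$ is a linear form in the $\xi_l$ with $l\ge k-H$. Its coefficients satisfy
$$\|a\|^2\le\int g^{-1}=b\tilde I=\frac{b^2}{C_1\Lambda}.$$
By (5), each of the first three terms of $\delta_k$ has second moment at most $Cb^2\varepsilon^{cC_1}$, conditionally on $\mathcal F_{k-H}$. For the third term we use that $\mathcal K$ has finite range. For the fourth, the symbol $(1-g)^H$ is at most $e^{-1/\varepsilon}$. Hence, for $C_1$ large and $\varepsilon$ small,
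$$\mathbb E[\delta_k^2\mid\mathcal F_{k-H}]\le\varepsilon^{16}. \tag{14}$$

It remains to show that these rare errors do not accumulate. Let $Q_k=0$ for $k\le0$, and let $Q_{k+1}=(Q_k+\delta_k-\varepsilon/2)_+$ for $k\ge0$. By (7) and (13), $R_i(t)\le C+b+Q_k$ in frame $k$.

The variable $Q_{k-H}$ is $\mathcal F_{k-H}$-measurable, and $Q_k\le Q_{k-H}+\sum_{j=k-H}^{k-1}\delta_j$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E[Q_k\delta_k]\le\varepsilon^8\,\mathbb EQ_{k-H}+H\varepsilon^{16}.$$
Consequently,
$$\mathbb EQ_{k+1}^2\le\mathbb EQ_k^2-\varepsilon\,\mathbb EQ_k+2\varepsilon^8\,\mathbb EQ_{k-H}+C\varepsilon^2 .$$
Summing over $k<K$ gives $(\varepsilon-2\varepsilon^8)\sum_{k<K}\mathbb EQ_k\le CK\varepsilon^2$. The long-run mean of $Q_k$ is thus at most $C\varepsilon$. $\blacksquare$

Theorem 1 now follows from (11), Propositions 3–5 and the open-loop bound of Section 3.1.

### 3.4 Removing the logarithms in one dimension

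Assume the hypotheses of Theorem 2, and let $n_*$ be the power of two with $n_*\le\varepsilon^{-1/m}<2n_*$. We split the noise into localized components and give each its own bounded controller.

**Proposition 6.** *There are real, finitely supported sequences $\tilde\psi_\alpha,\psi_\alpha$, where each index $\alpha$ has a scale $n_\alpha\in\{2,4,\dots,n_*\}$, with the following properties.*

*(i) $\|\tilde\psi_\alpha\|_2\le1$, and $x=\sum_\alpha(\tilde\psi_\alpha,x)\psi_\alpha$ for every real, finitely supported $x$.*

*(ii) $\sum_{n_\alpha=n}|\psi_\alpha(i)|\le Cn^{-1/2}$ for all $i$ and $n$.*

*(iii) Apart from some indices of scale $n_*$, called coarse, $\psi_\alpha=\mathcal K\varphi_\alpha$ with $\varphi_\alpha$ real. Over the non-coarse indices, $\sum_{n_\alpha=n}|\varphi_\alpha(i)|\le Cn^{m-1/2}$.*

**Proof.** We begin with the discrete form of the basis in [16]. Let $V_n\subset\ell^2(\mathbb Z)$ consist of the sequences that are polynomials of degree less than $m$ on every dyadic block of length $n$. In particular, $V_1=\ell^2(\mathbb Z)$.

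For $n=2,4,\dots,n_*$, choose block by block an orthonormal basis of the orthogonal complement of $V_n$ in $V_{n/2}$. Add a blockwise orthonormal basis of $V_{n_*}$, whose elements we call coarse. Together these form an orthonormal basis $\{\psi\}$, with at most $2m$ elements per block at each scale.

On $n$ consecutive integers, a polynomial of degree less than $m$ is bounded by $Cn^{-1/2}$ times its $\ell^2$ norm. Hence $|\psi|\le Cn^{-1/2}$ at scale $n$. A non-coarse $\psi$ is orthogonal to all such polynomials, so its $m$-fold cumulative sum $\varphi$ is supported in its block. With the shift $(zx)(i)=x(i-1)$, this gives
$$\psi=(1-z)^m\varphi,\qquad|\varphi|\le Cn^{m-1/2}.$$

In this notation $\mathcal K(z)=B(z-1)\sum_jp(j)z^j$. Its distinct zeros $z_\nu$ on the unit circle have order at most $m$; the zero at $1$ is simple because $\hat p(0)>0$. By Bézout's identity, there are polynomials $\Pi_\nu$ with $\sum_\nu\Pi_\nu=1$, such that $\Pi_\nu$ vanishes to order at least $m$ at each of these zeros other than $z_\nu$. The rational function
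$$F_\nu(z)=\Pi_\nu(z)(1-z/z_\nu)^m/\mathcal K(z)$$
has no pole on the unit circle. Its Laurent coefficients there are therefore absolutely summable.

Put $\psi^\nu(i)=z_\nu^{-i}\psi(i)$ and $\varphi^\nu(i)=z_\nu^{-i}\varphi(i)$. For each $\nu$, the $\psi^\nu$ form a complex orthonormal basis. For non-coarse $\psi$,
$$\Pi_\nu\psi^\nu=\Pi_\nu(1-z/z_\nu)^m\varphi^\nu=\mathcal KF_\nu\varphi^\nu .$$
In the $\nu$th term of $x=\sum_\nu\Pi_\nu x$, expand $x$ in the basis $\{\psi^\nu\}$. Taking real parts gives (i), with the pairs
$$(\tilde\psi_\alpha,\psi_\alpha)=(\operatorname{Re}\psi^\nu,\operatorname{Re}\Pi_\nu\psi^\nu)\quad\text{and}\quad(\operatorname{Im}\psi^\nu,\operatorname{Im}\Pi_\nu\psi^\nu).$$
Properties (ii) and (iii) follow because $\mathcal K$ is real and the finitely many operators $\Pi_\nu,F_\nu$ have summable kernels. $\blacksquare$

Each component is controlled by a scalar bang-bang rule.

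**Proposition 7.** *Let $\zeta_k=(\tilde\psi,\xi_k)$ with $\|\tilde\psi\|_2\le1$. For $0<v\le1$, define $Y_0=0$ and*
$$Y_{k+1}=Y_k+\zeta_k-v\operatorname{sgn}Y_k,$$
*where $\operatorname{sgn}0=1$. Then, for all $k$ and all $\eta>0$,*
$$\mathbb E\max_{0\le j\le k}\bigl(|Y_j|-\eta(k-j)\bigr)\le\frac Cv\log\Bigl(2+\frac v\eta\Bigr).$$

**Proof.** By (5), there is $C_0\ge1$ such that $\mathbb E[e^{\lambda\zeta_k}\mid\mathcal F_k]\le e^{C_0\lambda^2}$ for all $\lambda$. Take $\lambda=v/(2C_0)$. For every real $y$,
$$\cosh\bigl(\lambda(|y|-v)\bigr)\le e^{-\lambda v}\cosh(\lambda y)+\sinh(\lambda v).$$
It follows that $\mathbb E\cosh(\lambda Y_{k+1})\le e^{-\lambda v/2}\,\mathbb E\cosh(\lambda Y_k)+C\lambda v$. Hence $\mathbb Ee^{\lambda|Y_k|}\le C$ for all $k$.

Let $h=\lceil v^{-2}\rceil$. For $j_0\le j\le j_0+h$,
$$|Y_j|\le|Y_{j_0}|+vh+\Bigl|\sum_{l=j_0}^{j-1}\zeta_l\Bigr| .$$
Both $\lambda vh$ and $\lambda^2h$ are bounded. Apply Doob's $L^2$ inequality, conditionally on $\mathcal F_{j_0}$, to the submartingales $\exp(\pm\frac\lambda2\sum\zeta_l)$. It gives $\mathbb E\max_je^{\lambda|Y_j|}\le C$ over any $h$ consecutive indices.

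Splitting the indices backward from $k$ into groups of $h$, we get
$$\mathbb E\exp\Bigl(\lambda\max_{j\le k}\bigl(|Y_j|-\eta(k-j)\bigr)\Bigr)\le C\sum_{l\ge0}e^{-\lambda\eta hl}\le C(1+v/\eta).$$
Jensen's inequality completes the proof. $\blacksquare$

**Proof of Theorem 2.** The lower bound is Proposition 4. For the upper bound, take a small constant $c_3$ and put
$$\theta_n=(n/n_*)^{1/2},\qquad v_n=c_3\theta_nn^{1/2-m},\qquad\eta_n=c_3\varepsilon\theta_nn^{1/2}.$$
The sum of $\theta_n$ over the dyadic scales is bounded. Let $Y^\alpha_k$ be the process of Proposition 7 for $\tilde\psi_\alpha$ and $v_{n_\alpha}$. Use the control
$$f_k=\sum_{\alpha\text{ not coarse}}v_{n_\alpha}\operatorname{sgn}(Y_k^\alpha)\,\varphi_\alpha .$$
By Proposition 6 and $n_*^{-m}\le2^m\varepsilon$, a small enough $c_3$ ensures that, for every $i$,
$$\|f_k\|_\infty\le1,\qquad\sum_{\alpha\text{ coarse}}v_{n_*}|\psi_\alpha(i)|\le\frac\varepsilon2,\qquad\sum_\alpha\eta_{n_\alpha}|\psi_\alpha(i)|\le\frac\varepsilon2 .$$

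The first inequality makes the policy admissible. The second says that the coarse corrections, which are never executed, are covered by half of the spare capacity. Together with Proposition 6(i), it gives
$$G_k\le\sum_\alpha(Y^\alpha_{k+1}-Y^\alpha_k)\psi_\alpha-\varepsilon/2 .$$
The third inequality then yields
$$\sum_{l=j}^{k-1}G_l(i)\le\sum_\alpha|\psi_\alpha(i)|\Bigl(|Y^\alpha_k|+|Y^\alpha_j|-\eta_{n_\alpha}(k-j)\Bigr).$$
Since $v_n/\eta_n\le(2n_*/n)^m$, it follows from (7) and Propositions 6(ii) and 7 that
$$\mathbb ER_i(t)\le C+C\sum_{n=2,4,\dots,n_*}\frac{n^{m-1}}{\theta_n}\Bigl(1+\log\frac{n_*}n\Bigr).$$
The summand equals $n_*^{m-1}(n/n_*)^{m-3/2}(1+\log(n_*/n))$. As $m\ge2$, the sum is at most $Cn_*^{m-1}\le C\varepsilon^{-(1-1/m)}$. $\blacksquare$

## 4 Examples

We now evaluate the bounds for several sensors, always under the hypotheses of Theorem 1.

**The linear sensor.** Let $d=1$ and $p(x)=(1-|x|/r)_+$, with an integer $r\ge2$. Then
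$$\hat p(q)=\frac{\sin^2(rq/2)}{r\sin^2(q/2)}$$
has double zeros at $2\pi j/r$ for $0<j<r$. Hence
$$J_{\rm fb}\asymp\varepsilon^{-1/2},\qquad J_{\rm ol}\asymp\varepsilon^{-1}.$$
The zeros have a simple meaning. Wherever an agent stands, it gives the same total sensing effort to each residue class of grid points modulo $r$. No motion can transfer effort from one class to another.

The stochastic example of [1] has $r=4$, one agent per 20 units, and rates drawn uniformly from $(0.075,0.125)$ with mean holding time 10. These choices satisfy our assumptions on $p$, $\ell$ and $A_i$. That example was run on a short interval at light load. On a long interval near capacity, every fixed choice of switching points and waiting times loses a factor of at least $c\,\varepsilon^{-1/2}$.

**Other sensors with the same range.** If $p(j)=1$ for $|j|<r$, then $\hat p(q)=\sin((2r-1)q/2)/\sin(q/2)$ has only simple zeros. Thus $I(\varepsilon)\le C\Lambda$ and $J_{\rm fb}\le C\Lambda^2$.

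Alternatively, multiply the linear sensor by $1-\beta$ at all grid points other than the origin, for a fixed $\beta\in(0,1)$. Then $\hat p\ge\beta$, and again $J_{\rm fb}\le C\Lambda^2$, with a constant depending on $\beta$. At equal spare capacity, an arbitrarily small change in the sensing model therefore changes the exponent of the optimal cost.

**Two and more dimensions.** If $\nabla\hat p\ne0$ wherever $\hat p=0$, then the set $\{|\hat p|<t\}$ has measure $O(t)$, and $J_{\rm fb}\le C\Lambda^2$. For a product of $d$ linear sensors with $r\ge2$, this measure is of order $t^{1/2}\log^{d-1}(1/t)$. Then $I(\varepsilon)\asymp\varepsilon^{-1/2}\Lambda^{d-1}$, and $J_{\rm fb}=\varepsilon^{-1/2+o(1)}$.

**An arbitrary sensor.** For any nonzero trigonometric polynomial, $|\hat p|^{-\beta}$ is integrable for some $\beta\in(0,1)$. To see this, factor in one variable, apply Hölder's inequality to the linear factors, and use induction on $d$ for the leading coefficient. Since $\varepsilon+|\hat p|\ge\varepsilon^{1-\beta}|\hat p|^\beta$, we get $I(\varepsilon)\le C\varepsilon^{\beta-1}$. Feedback thus gains a power of $\varepsilon$ over open-loop control for every sensor satisfying Assumption 1.

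## 5 Conclusion

On a large homogeneous grid with independent random growth rates, the heavy-traffic cost of persistent monitoring is determined up to logarithms by the Fourier transform of the sensing function. Moving at full speed and waiting remains sufficient to attain this order, but the waiting times must respond to the environment. In one dimension, the order is exact whenever the transform has a multiple zero.

Our controllers use the statistics of the rates and their past values at distant points. It remains open to find the correct logarithmic factors in the other cases, to attain the same orders with local observations only, and to treat irregularly placed sampling points.

## References

[1] C. G. Cassandras, X. Lin, and X. C. Ding, "An optimal control approach to the persistent monitoring problem," arXiv:1202.6110, 2012.

[2] X. Lin and C. G. Cassandras, "An optimal control approach to the multi-agent persistent monitoring problem in two-dimensional spaces," arXiv:1308.0345, 2013.

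[3] N. Zhou, X. Yu, S. B. Andersson, and C. G. Cassandras, "Optimal event-driven multi-agent persistent monitoring of a finite set of targets," arXiv:1603.04128, 2016.

[4] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Multi-agent persistent monitoring of targets with uncertain states," arXiv:2004.09647, 2020.

[5] J. Hall, S. B. Andersson, and C. G. Cassandras, "Optimal persistent monitoring of mobile targets in one dimension," arXiv:2210.01294, 2022.

[6] S. L. Smith, M. Schwager, and D. Rus, "Persistent robotic tasks: Monitoring and sweeping in changing environments," *IEEE Transactions on Robotics*, vol. 28, 2012.

[7] S. Welikala and C. G. Cassandras, "Event-driven receding horizon control for distributed persistent monitoring in network systems," *Automatica*, vol. 127, 2021.

[8] D. Bertsimas and G. van Ryzin, "Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles," *Operations Research*, vol. 41, 1993.

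[9] G. P. Cachon, B. Cetin, and S. H. Yu, "Service location flexibility in dynamic vehicle routing," arXiv:2611.31596, 2026.

[10] J. N. Tsitsiklis and K. Xu, "On the power of (even a little) resource pooling," *Stochastic Systems*, vol. 2, 2012.

[11] F. Simatos and A. Simonian, "Mobility can drastically improve the heavy traffic performance from $1/(1-\rho)$ to $-\log(1-\rho)$," arXiv:1909.04383, 2019.

[12] J. M. Harrison and J. A. Van Mieghem, "Dynamic control of Brownian networks: State space collapse and equivalent workload formulations," *Annals of Applied Probability*, vol. 7, 1997.

[13] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Transactions on Automatic Control*, vol. 47, 2002.

[14] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[15] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329, 2021.

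[16] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM Journal on Mathematical Analysis*, vol. 24, 1993.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
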